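# Large powers of isotropic correlation functions

Claude

*Autonomous unpublished manuscript*

Let $\varphi$ be a positive correlation function on the line, all of whose positive powers are again correlation functions. We prove two theorems that carry these powers to higher dimensions. If $\varphi(\sqrt x)$ is completely monotonic, then $\varphi(\|\mathbf x\|)^t$ is positive definite on $\mathbb R^d$ for every real $t\ge T_d$, where $T_d$ depends only on $d$. If $\varphi(\|\mathbf x\|)$ is merely positive definite on $\mathbb R^3$, then so is its $t$th power for every real $t\ge T$, where $T$ is an absolute constant. Equivalently, a symmetric Lévy process on the line that is unimodal at one time $s>0$ is unimodal at all times $t\ge Ts$. Examples show that $T_d\ge d-2$ and $T\ge4$, and that no non-integer power of $\varphi(\sqrt x)$ need be completely monotonic.

## 1. Introduction

Schoenberg [11] described the class $\Phi_d$ of continuous functions $\varphi$ for which $\varphi(\|\mathbf x\|)$ is positive definite on $\mathbb R^d$. After normalization, these are the correlation functions of isotropic random fields and the characteristic functions of spherically symmetric laws. A function lies in every $\Phi_d$ exactly when $\varphi(\sqrt x)$ is completely monotonic.

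Integer powers preserve these classes, but parametric models involve real powers. Berg, Mateu and Porcu [2] meet this difficulty when they take the Dagum family from $\mathbb R^3$ to all dimensions. They need one real power of an auxiliary function to be completely monotonic, and they obtain it through Horn's theorem [5] by requiring this of *all* powers. Their formula (4.12) exhibits completely monotonic functions to which this argument does not apply.

This raises the question of what can be said, for a general positive $\varphi$, about the sets

$$\Lambda_d=\{t\ge0:\varphi^t\in\Phi_d\},\qquad d=1,2,\ldots.$$

They form a decreasing sequence of closed additive semigroups. Related sets are studied for Laplace transforms in [8] and for matrices in [1], and powers of Schoenberg's kernels are considered in [4]. FitzGerald and Horn [3] proved that all entrywise powers $t\ge n-2$ preserve positive semidefiniteness of $n\times n$ matrices with non-negative entries. No such threshold exists for functions in general: $1+e^{-x^2}$ lies in every $\Phi_d$, and yet its sets $\Lambda_d$ contain only integers.

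We show that a condition *on the line* restores a threshold in higher dimensions. Suppose that $\Lambda_1=[0,\infty[$. Theorems 2 and 3 below state that

$$\varphi(\sqrt x)\text{ completely monotonic}\ \Rightarrow\ [T_d,\infty[\ \subset\Lambda_d,\qquad\quad \varphi\in\Phi_3\ \Rightarrow\ [T,\infty[\ \subset\Lambda_3,$$

with $T_d$ and $T$ independent of $\varphi$. In particular, not every decreasing sequence of closed semigroups can occur.

The closest earlier results are probabilistic. Kelker [6] showed that a variance mixture of normal laws can be infinitely divisible although the mixing law is not, so the first implication does not reduce to Horn's theorem. Further, $\Lambda_3$ is the set of times at which the Lévy process associated with $\varphi$ is unimodal. By results of Medgyessy and Wolfe, unimodality at all times is equivalent to unimodality of the Lévy measure; see [10], Section 54, and, for higher dimensions, [7]. Otherwise unimodality may depend on time ([12, 14]). To our knowledge, it has not been shown before that unimodality at one time forces it at all large times.

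The proofs split the spectral measure into a narrow part and a broad part. On the line, the broad part adds a nearly constant level $h$, which may hide negative values produced by powers of the narrow part. In dimension $d$ it may add only a fixed higher power of $h$. The main step is to show that, for large exponents, the hidden negative part is smaller than any prescribed power of $h$.

Section 2 fixes notation, and Section 3 contains this main step. Sections 4 and 5 prove the two implications. Section 6 gives examples and states what remains open.

## 2. Families of positive definite functions

Functions on $[0,\infty[$ are extended evenly to $\mathbb R$. We put

$$\mathcal F_df(y)=(2\pi)^{-d}\int_{\mathbb R^d}e^{i\langle\mathbf x,\mathbf y\rangle}f(\|\mathbf x\|)\,d\mathbf x,\qquad y=\|\mathbf y\|.$$

A continuous $f$ that is integrable over $\mathbb R^d$ belongs to $\Phi_d$ if and only if $\mathcal F_df\ge0$. By [11], the members of $\Phi_\infty=\bigcap_d\Phi_d$ and of $\Phi_3$ are, respectively,

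$$\int e^{-vx^2}\,d\mu(v)\qquad\text{and}\qquad\int\operatorname{sinc}(Rx)\,d\mu(R),\tag{2.1}$$

where $\mu$ is a finite positive measure on $[0,\infty[$ and $\operatorname{sinc}x=\sin x/x$. Here $\operatorname{sinc}(Rx)$ is the Fourier transform of the uniform density $U_R$ on $[-R,R]$, and also of the uniform law on the sphere of radius $R$ in $\mathbb R^3$. By Khinchin's theorem, $\Phi_3$ consists of the transforms of the symmetric unimodal measures on the line.

**Definition 1.** *The class $\mathcal I$ consists of the functions $\varphi>0$ such that $\varphi^t\in\Phi_1$ for all $t>0$.*

For $\varphi\in\mathcal I$, the Lévy–Khintchine formula reads

$$\log\varphi(0)-\log\varphi(x)=\tfrac12\sigma^2x^2+\int(1-\cos xy)\,d\nu(y).\tag{2.2}$$

All these classes are invariant under dilations and under multiplication by positive constants or by $e^{-\varepsilon x^2}$. Since we may let $\varepsilon\to0$ in our conclusions, *we assume in Sections 3–5 that $\varphi$ has been multiplied by such a Gaussian factor*. The measure $P_t$ with transform $\varphi^t$ then has a positive analytic density $p_t$. We write $P=P_1$ and $p=p_1$, and we do not require $P$ to have mass one.

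We write $a_+^u=(\max(a,0))^u$ and, in the spirit of [3], use Taylor's formula

$$(a+b)_+^u=\sum_{j<k}\binom ujb^ja_+^{u-j}+k\binom ukb^k\int_0^1(1-\vartheta)^{k-1}(a+\vartheta b)_+^{u-k}\,d\vartheta,\qquad u>k.\tag{2.3}$$

**Definition 2.** *A bounded, real, even function $f$ is $\delta$-positive if $\int fg\ge-\delta\|g\|_1$ for every $g\in L^1(\mathbb R)$ whose Fourier transform $\hat g$ is non-negative.*

The transform of a symmetric signed measure whose negative part has mass at most $\delta$ is $\delta$-positive. The property survives bounded pointwise limits and multiplication by real characteristic functions. A uniform error $\varepsilon$ replaces $\delta$ by $\delta+\varepsilon$. If $f$ and $\hat g$ are integrable, then $\int fg=\int\hat g\,\mathcal F_1f$. Every translate or dilate of the triangle $\tau(y)=(1-|y|)_+$ is of the form $\hat g$ with $\|g\|_1=1$.

Let $A$ be a symmetric probability measure with a density, finite variance and transform $a$. We denote the density of $A^{*n}$ by $A_n$, and we put $\alpha_u=\mathcal F_1(a_+^u)$ when $a_+^u$ is integrable. For $s=u+n$ we have $\alpha_s=\alpha_u*A_n$, and $(a_+^s)'=(s/n)a_+^u(a^n)'$ gives

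$$y\alpha_s(y)=\frac sn\int\alpha_u(y-z)\,zA_n(z)\,dz.\tag{2.4}$$

The letters $C,c$ denote positive constants that may change from line to line. They may depend on $d$, on $k$ and on upper bounds for the exponents $u,s$. They never depend on $\varphi$ or on the exponent $t$.

## 3. The auxiliary decomposition

Cutting off the tails of an infinitely divisible law destroys infinite divisibility. We first show that large powers are hardly affected.

**Lemma 1.** *For each integer $k\ge1$ there is a number $u_k$ with the following property. Let $D$ be a symmetric, absolutely continuous, infinitely divisible law, and let $A$ be a symmetric probability measure with transform $a$. Suppose that, for some $\ell,\varepsilon>0$,*

$$D(|y|>\ell)\le\varepsilon,\qquad A\ge(1-\varepsilon)D\ \text{ on }[-\ell,\ell].$$

*Then $a_+^u$ is $C\varepsilon^k$-positive for $u\ge u_k$.*

**Proof.** We may assume that $\ell=1$ and that $\varepsilon$ is small. Write $D$ as the law of $X_1+X_1^*$, where $X,X^*$ are independent symmetric Lévy processes and $X^*$ is compound Poisson and carries the jumps of modulus greater than $1/2$. By symmetry, each of $|X_1|$ and $|X_1^*|$ exceeds $1$ with probability at most $2\varepsilon$. Given at least two jumps of $X^*$, we have $|X_1^*|>1$ with probability at least $1/4$. Hence the jump rate $\nu^*$ of $X^*$ is at most $C\sqrt\varepsilon$.

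Let $A_0$ be the restriction of the law of $X_1$ to $[-1,1]$, with transform $a_0$. The measure $A-(1-\varepsilon)e^{-\nu^*}A_0$ is positive and has mass at most $C\sqrt\varepsilon$. By (2.3) with $2k$ terms, it suffices to prove the conclusion for $a_0$. Since $X_1$ has no atoms, we may assume by weak approximation that $X$ is compound Poisson, with jumps bounded by $1/2$ and $\mathbb P(|X_1|>1)\le3\varepsilon$.

Let $f$ be the characteristic function of $X_1$, so that $|f-a_0|\le3\varepsilon$. Write $u=n+r$ with $n$ an integer and $0<r\le1$. By (2.3),

$$(a_0)_+^u=a_0^{n-k}\sum_{j<k}(-1)^j\binom{k+r}j(f-a_0)^jf^{k+r-j}+O(\varepsilon^k).$$

Let $I_i$ be the indicator of $|X_i-X_{i-1}|>1$. The main term is the transform of the signed measure $\mathbb E[Y;X_u\in\cdot\,]$, where

$$Y=\prod_{i\le n-k}(1-I_i)\sum_{j<k}(-1)^j\binom{k+r}jI_{n-k+1}\cdots I_{n-k+j}.$$

We have $|Y|\le2^{k+1}$ and $Y\ge1-2^{k+2}(I_1+\cdots+I_n)$.

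Let $\mathcal G$ be generated by the unordered sizes $\Delta$ of the jumps in $[0,u]$. Given $\mathcal G$, the jump times are independent and uniform. Consider the event

$$E=\Big\{|X_u|\le u/4,\ \sum\Delta^2\le2k\Big\}\in\mathcal G.$$

For $|\zeta|=2\log u$ we have $e^{\zeta\Delta}-1\le\zeta\Delta+4u\Delta^2$. Thus, on $E$,

$$\mathbb E[e^{\zeta X_1}\mid\mathcal G]=\prod\Big(1+\frac{e^{\zeta\Delta}-1}u\Big)\le u^{1/2}e^{8k},$$

and so $\mathbb E[I_i\mid\mathcal G]\le2e^{8k}u^{-3/2}$. If $u$ exceeds a bound depending only on $k$, it follows that $\mathbb E[Y\mid\mathcal G]\ge0$ on $E$. As $X_u$ is $\mathcal G$-measurable, it remains to show that $\mathbb P(E^c)\le C\varepsilon^k$.

Lévy's inequality and the strong Markov property give $\mathbb P(|X_1|>3j/2)\le(6\varepsilon)^j$. Define $\lambda$ by $e^{3\lambda/2}=1/(12\varepsilon)$, and let $\nu_0$ be the Lévy measure of $X$. Then $\mathbb Ee^{\lambda X_1}\le2e^{3\lambda/2}$, whence

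$$K(\lambda):=\int(\cosh\lambda y-1)\,d\nu_0(y)\le2\lambda.$$

Since $K(\lambda/16)\le K(\lambda)/256$, Chernoff's bound gives $\mathbb P(|X_u|>u/4)\le2e^{-u\lambda/128}$. For $|y|\le1/2$ we also have

$$e^{\lambda y^2}-1\le\lambda y^2e^{\lambda|y|/2}\le C\lambda^{-1}(\cosh\lambda y-1),$$

and therefore $\mathbb P(\sum\Delta^2>2k)\le e^{Cu-2k\lambda}$. Both probabilities are $O(\varepsilon^k)$ for $u\ge192k$. $\square$

**Theorem 1.** *Let $\varphi\in\mathcal I$ and $P=A+B$, where*

(i) *$A$ is a symmetric probability measure with variance at most $2$ and transform $a$;*

(ii) *$B$ has a symmetric unimodal density bounded by $h$;*

(iii) *$dB/dP$ is a non-decreasing function of $|y|$.*

*For each $k$, the function $a_+^u$ is $Ch^k$-positive as soon as $u$ exceeds a bound depending only on $k$.*

**Proof.** We may assume that $h>0$ is small. Put $L=h^{-1/5}$. Let $D$ be the probability law obtained by deleting the jumps of modulus greater than $L$ in (2.2), and denote its variance by $vL^2$. Then

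$$P\ge\kappa D,\qquad\kappa=\varphi(0)e^{-\nu(|y|>L)}.$$

The function $\chi(y)=(1-y^2)\operatorname{sinc}^4(y/4)$ satisfies $1-\chi(y)\ge\min(y^2,1)$, and $\int\chi=8\pi/3-32\pi<0$. Thus $\chi=\hat w$, where $w$ is continuous and supported in $[-1,1]$, with $\int w=1$ and $w(0)<0$. Integrating (2.2) against $Lw(Lx)$ gives

$$\log\kappa\ge v+\int Lw(Lx)\log\varphi(x)\,dx.$$

By (ii), the transform of $B$ is bounded by $2h/|x|$. For $|x|\le c/L$ we have $w(Lx)<0$ and $\log\varphi(x)\le\log(1+2h/|x|)\le C\sqrt{h/|x|}$. For $c/L\le|x|\le1/L$ we have $|\varphi(x)-1|\le Ch^{2/5}$. Consequently,

$$\log\kappa\ge v-Ch^{2/5}.$$

Apply $P\ge\kappa D$ and Chebyshev's inequality to the interval $|y|\le L^2\sqrt{1+v}$. We obtain

$$\kappa(1-L^{-2})\le1+2hL^2\sqrt{1+v},$$

which forces $v\le1$ for small $h$. Hence

$$\int\frac{dB}{dP}\,dD\le D(|y|>L^2)+\kappa^{-1}B(|y|\le L^2)\le Ch^{2/5}.$$

By (iii), the set where $dB/dP\le h^{1/5}$ is a symmetric interval. Its complement has $D$-measure at most $Ch^{1/5}$, and on the interval we have $A\ge(1-Ch^{1/5})D$. If the interval is unbounded, we replace it by a large bounded one. Lemma 1, with $5k$ in place of $k$, completes the proof. $\square$

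## 4. Powers of completely monotonic functions

In the next two lemmas, $a(x)=\rho(x^2)$ with $\rho(q)=\mathbb Ee^{-qV}$, where the random variable $V$ is bounded and bounded away from zero. Writing $(t)_r=t(t-1)\cdots(t-r+1)$, Faà di Bruno's formula gives

$$(-1)^j(\rho^t)^{(j)}=\sum_\pi(t)_{|\pi|}\,\rho^{t-|\pi|}\prod_{I\in\pi}\mathbb E[V^{|I|}e^{-qV}],\tag{4.1}$$

where $\pi$ runs over the partitions of $\{1,\ldots,j\}$.

**Lemma 2.** *For $t\ge d+3$, the following statements hold:*

(i) *the Laplacian of $\mathcal F_d(a^t)$ is bounded by $C$ on the unit sphere;*

(ii) *there is $\lambda_d$, depending only on $d$, such that $\mathcal F_d(a^t)(1)>0$ whenever $V\le1$ and $t\,\mathbb EV\ge\lambda_d$.*

**Proof.** The expression (4.1) is non-negative for $j\le d+3$. By Williamson's representation [13],

$$a(x)^t=\mathbb E(1-x^2/\Omega^2)_+^{d+2}$$

for a positive random variable $\Omega$. Thus $\mathcal F_d(a^t)(y)=\mathbb E[\Omega^dK(\Omega y)]$, where $K$ is the Bochner–Riesz kernel of order $d+2$. Both $K$ and its Laplacian are $O((1+y)^{-d-2})$, which proves (i).

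Moreover, $K\ge c$ on $[0,1]$. With $\lambda=t\,\mathbb EV$, we have

$$\mathbb P(\Omega>1)\le Ca(1/2)^t\le Ce^{-\lambda/8},\qquad\mathbb P(\Omega>\lambda^{-1/2})\ge a(\lambda^{-1/2})^t\ge e^{-1},$$

the last step by Jensen's inequality. For $\lambda\ge1$ this gives $\mathcal F_d(a^t)(1)\ge c\lambda^{-d/2}-Ce^{-\lambda/8}$, and (ii) follows. $\square$

**Lemma 3.** *Let $d=2m+1\ge3$ and $t=u+n$, with $u>0$ and $n$ an integer. Suppose that $V\le1$, $t\,\mathbb EV\le\lambda_d$ and $a^u$ is $\delta$-positive. If $n$ exceeds a bound depending only on $d$ and an upper bound for $u$, then*

$$\mathcal F_d(a^t)(1)\ge-C\sqrt\delta,$$

*with $C$ independent of $n$.*

**Proof.** We may assume that $0<\delta\le1$ and $n/t\ge3/4$. Replace $V$ by $V+\sqrt\delta/t$. This preserves $\delta$-positivity. By the heat equation and Lemma 2(i), it changes $\mathcal F_d(a^t)(1)$ by at most $C\sqrt\delta$. Now $V\le2$, and the sum $S=V_1+\cdots+V_n$ of independent copies satisfies $S\ge\sqrt\delta/2$ and $\mathbb ES\le C$.

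Put $G_v(z)=(4\pi v)^{-1/2}e^{-z^2/4v}$, so that $A_n=\mathbb EG_S$. There are polynomials $H_j$ of degree $j$ such that

$$\mathcal F_1[(vx^2)^je^{-vx^2}](z)=H_j(z^2/v)G_v(z).$$

Choose constants $c_j$ with $\sum_{j\le m}c_jH_j(\xi)=\xi^m$. For even Schwartz functions $f$, with $q=x^2$, we have

$$(4\pi y^2)^m\mathcal F_df(y)=\mathcal F_1\Big[\sum_{j\le m}c_j\,q^j(-\partial_q)^jf\Big](y).\tag{4.2}$$

Indeed, $\mathcal F_d=(-(2\pi y)^{-1}\partial_y)^m\mathcal F_1$, so each side is a polynomial in $y\partial_y$ applied to $\mathcal F_1f$. The two polynomials coincide because the two sides agree for Gaussians.

Comparing (4.1) for the exponents $t$ and $n$, we find

$$(-1)^j(\rho^t)^{(j)}=\rho^u\,\mathbb E[W_jS^je^{-qS}],\qquad W_j=S^{-j}\sum_{i_1,\ldots,i_j}\frac{(t)_r}{(n)_r}V_{i_1}\cdots V_{i_j},$$

where $r$ is the number of distinct indices. In particular, $1\le W_j\le1+C/n$. By (4.2),

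$$(4\pi)^m\mathcal F_d(a^t)(1)=\int\alpha_u(1-z)\psi_0(z)\,dz,\tag{4.3}$$

where, with $\varepsilon=C/n$ and $n$ large,

$$\psi_0(z)=\mathbb E\Big[\sum_jc_jW_jH_j(z^2/S)G_S(z)\Big]\ge\mathbb E\big[\big(\tfrac12(z^2/S)^m-\varepsilon\big)G_S(z)\big].$$

By (2.4), we may replace $\psi_0$ in (4.3) by

$$\psi(z)=\psi_0(z)-4\varepsilon(z-n/t)A_n(z).$$

Clearly $\psi(z)\ge0$ for $z\le1/2$. Let $z\ge1/2$ and $S'=S-V_1$. When $S'>z$, the ratio $G_S(z)/G_{S'}(z)$ lies between $5^{-1/2}$ and $e^{1/2}$. Therefore,

$$\mathbb E[SG_S(z);S>z+2]\le e^{1/2}\,n\,\mathbb EV_1\ \mathbb E[G_{S'}(z);S'>z]\le CA_n(z),$$

and so $\mathbb E[SG_S(z)]\le CzA_n(z)$. Jensen's inequality now gives

$$\psi(z)\ge(cz^m-4\varepsilon z)A_n(z),$$

which is non-negative for large $n$. Finally, the Fourier transform of $\psi$ has $L^1$-norm at most $C(1+\mathbb ES^{-1/2})\le C\delta^{-1/4}$. Hence (4.3) is at least $-C\delta^{3/4}$. $\square$

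We can now prove the first main result.

**Theorem 2.** *For each $d$ there is $T_d<\infty$ such that*

$$\varphi\in\mathcal I\cap\Phi_\infty,\quad t\ge T_d\quad\Rightarrow\quad\varphi^t\in\Phi_d.$$

**Proof.** We may assume that $d\ge3$ is odd. By dilation, it suffices to prove that $\mathcal F_d(\varphi^t)(1)\ge0$. Split the first integral in (2.1) as $\varphi=a+b$, according to $v\le1$ or $v>1$. The function

$$\varphi^t-a^t=tb\int_0^1(a+\vartheta b)^{t-1}\,d\vartheta$$

is $e^{-x^2}$ times a non-negative, non-increasing function of $x\ge0$. The mean of $x_1^2$ with respect to this weight on $\mathbb R^d$ is thus at most $1/2$. Since $\cos x_1\ge1-x_1^2/2$, we get

$$\mathcal F_d(\varphi^t-a^t)(1)\ge c\int_0^\infty(\varphi^t-a^t)\,x^{d-1}\,dx.\tag{4.4}$$

This settles the case $a=0$. Otherwise, normalize so that $a(x)=\mathbb Ee^{-Vx^2}$ with $V\le1$. By (4.4) and Lemma 2(ii), we may assume that $t\,\mathbb EV\le\lambda_d$.

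The corresponding decomposition $P=A+B$ satisfies the hypotheses of Theorem 1 with $h=\pi^{-1}\int_0^\infty b$. Condition (iii) holds because, after division by $G_1$, the density of $A$ decreases and that of $B$ increases in $|y|$. Take $k=4d$ and write $t=u+n$, with $u$ in a fixed interval of length one on which Theorem 1 applies. For large $t$, Lemma 3 gives

$$\mathcal F_d(a^t)(1)\ge-Ch^{2d}.$$

For $x\le1$ we have $a^t\ge e^{-\lambda_d}$ and

$$\varphi^t-a^t\ge a^t\big((1+b)^t-1\big)\ge ct\,b^{2d}.$$

As $b$ decreases, (4.4) is at least $ctM^{2d}$, where $M=\sup_{x\le1}\sqrt x\,b(x)$. Since $b(x)\le b(1)e^{1-x^2}$ for $x\ge1$, we have $h\le M$. Altogether,

$$\mathcal F_d(\varphi^t)(1)\ge(ct-C)h^{2d},$$

which is non-negative for large $t$. $\square$

## 5. The class $\Phi_3$ and unimodality

Now let $\varphi\in\mathcal I\cap\Phi_3$. We must show that $p_t$ decreases on $]0,\infty[$. By dilation it suffices to examine one point, and $12$ is convenient. Put

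$$\Gamma[f]=-(\mathcal F_1f)'(12)=\frac1\pi\int_0^\infty x\sin(12x)f(x)\,dx.$$

In the second integral of (2.1) we have $\mu(]0,1])>0$, since $p$ is analytic. Normalize so that $\mu(]0,1])=1$, and split $\varphi=a+b$, $P=A+B$ according to $R\le1$ or $R>1$. For a number $\gamma\in\,]0,1[$ to be fixed later, put

$$h=\int_{R>1}\frac{d\mu(R)}R=2p(1),\qquad\theta=\int\min(R^2,R^{-\gamma})\,d\mu(R).$$

Both $h$ and the variance of $A$ are at most $\theta$. Constants may now also depend on $\gamma$,nd "$\theta$ small" means below a bound depending only on $k$ and $\gamma$.

The measure $A$ is unimodal and has a Lipschitz density supported in $[-1,1]$. Hence $Z_n(z)=-zA_n'(z)$ is a probability density. Differentiating (2.4) gives

$$-y\alpha_s'(y)=\frac sn(\alpha_u*Z_n)(y)-\frac un\alpha_s(y),\qquad s=u+n,\ u\ge3.\tag{5.1}$$

Similarly, $(x\varphi^s)'=s\varphi^{s-1}(x\varphi)'-(s-1)\varphi^s$, where $(x\varphi)'=\int\cos(Rx)\,d\mu(R)$ is positive definite. Therefore,

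$$yp_s'(y)\le(s-1)p_s(y),\qquad s\ge1.\tag{5.2}$$

We begin with a pointwise form of Theorem 1.

**Lemma 4.** *For each $k$ there is $u_k'\ge k$ such that, for $u_k'\le u\le1/(2\gamma)$ and $\theta$ small,*

$$\alpha_u(y)\ge-Ch^k(1+|y|)^{-4}.$$

*Moreover, $\int\alpha_u=1$, and $\int_{|y|>1}|\alpha_u|\to0$ uniformly as $\theta\to0$.*

**Proof.** We first prove the crude bound

$$\alpha_u\ge p_u-C\sqrt h,\qquad3\le u\le1/(2\gamma).\tag{5.3}$$

By (2.3), $a_+^u=\varphi^u-ub\varphi^{u-1}+O(b^2(1+|b|)^{u-2})$. Since $U_R(y)\le R^{-1}\tau(y/2R)$, the density of $B*P_{u-1}$ is at most $C\int\tilde b\,\varphi^{u-1}$, where $\tilde b=\int_{R>1}\operatorname{sinc}^2(Rx)\,d\mu(R)$. For $0<x\le1$, both $|b|$ and $\tilde b$ are at most $x^{-\gamma}\min(1,h/x)$. For $x\ge1$ we have $|b|\le h/x$ and $\tilde b\le h/x^2$. The total error is therefore at most

$$Ch+C\int_0^1x^{-1/2}\min(1,h/x)\,dx\le C\sqrt h.$$

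Choose $\ell\in\,]0,1/2[$ with $p(2\ell)=h^{1/4}$, and split $a=a_0+b_0$ at the radius $2\ell$. Then $|b_0|\le2h^{1/4}\min(1,1/|x|)$ and $a_0(0)\ge1/2$. Unimodality gives $\int\tau(y/\ell)\,dP\ge1/16$. Since $\tau(y/\ell)$ is a characteristic function, Parseval's formula and Jensen's inequality give $P_{u-1}([-\ell,\ell])\ge16^{1-u}$. Thus $p_u\ge ch^{1/4}$ on $[-\ell,\ell]$, and $\alpha_u>0$ there by (5.3).

Suppose that $\alpha_u(y_0)=-\varepsilon<0$ with $y_0>\ell$. By (5.1) with $n=1$ and by (5.3), we have $y\alpha_u'(y)\le C$ wherever $\alpha_u(y)\le0$. Hence $\alpha_u\le-\varepsilon/2$ on $[y_0,(1+c\varepsilon)y_0]$. The triangle $\tau_0$ of height one on this interval satisfies

$$\int\alpha_u\tau_0\le-c\varepsilon^2y_0.$$

The part of $P$ with radii above $2\ell$ has density $\min(p,h^{1/4})$. After dilation and normalization, Theorem 1 applies to the decomposition of $P$ at this radius. With $K=16k$, it shows that large powers of $(a_0)_+$ are $C(\ell h^{1/4})^K$-positive. Expanding $(a_0+b_0)_+^u$ by (2.3) with $K$ terms, we get

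$$\int\alpha_u\tau_0\ge-C(\ell h^{1/4})^K-Ch^{K/4}\|\tau_0\|_1\ge-Ch^{4k}y_0.$$

Consequently, $\alpha_u\ge-Ch^{2k}$ everywhere.

The integral of $\alpha_u$ against any triangle of height one is at most $1$. Together with (5.3), this gives $\int_{y-1}^{y+1}|\alpha_u|\le C$ for $3\le u\le1/(2\gamma)$. Since $|zA_1(z)|\le1/2$, formula (2.4) gives

$$|\alpha_u(y)|\le\frac u{2|y|}\int_{y-1}^{y+1}|\alpha_{u-1}|.$$

Eight iterations yield $|\alpha_u(y)|\le C|y|^{-8}$ for $|y|\ge10$. The geometric mean of the two bounds on the negative part is the required estimate.

In particular, $\alpha_u$ is integrable, with integral $a(0)^u=1$. Finally, $a(x)\ge1-\theta x^2$ implies that $\int\alpha_u\tau\to1$ as $\theta\to0$, which proves the last assertion. $\square$

**Lemma 5.** *Let $n\ge16$ and let $\theta$ be small in terms of $n$. Then*

$$-A_n'(z)\ge\frac{A_n(z)}{2\sqrt n}\quad(z\ge1),\qquad A_{2n}(11)\le4n^2\theta A_n(3).$$

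**Proof.** We have $A_n=\mathbb Ef$, where $f=U_{R_1}*\cdots*U_{R_n}$ with independent radii $R_i\le1$. Let $f_i$ be this convolution with the $i$th factor omitted, and put $S=\sum R_i^2$. For $z\ge1$, integration by parts and the unimodality of $f_i$ give

$$zf(z)=\sum_i\int\frac{R_i^2-y^2}2\,U_{R_i}(y)\,\big(-f_i'(z-y)\big)\,dy\le-\frac S2f'(z).$$

Since $S\le n$, this proves the first inequality when $z\ge\sqrt n/4$.

For $1\le z\le\sqrt n/4$, it suffices to show that the event $S>\sqrt n$ contributes at most half of $A_n(z)$. As $f(z)\le1$, stopping the partial sums of $S$ at the level $\sqrt n/2$ bounds this contribution by

$$\mathbb P(S>\sqrt n)\le\mathbb P(S>\sqrt n/2)\,\mathbb P(S>1)\le n\theta\,\mathbb P(S>\sqrt n/2).$$

On the other hand, $S>\sqrt n/2$ implies $\sum R_i>2z$, and then $f(z)\ge n^{-1}\int_z^\infty f\ge4^{-n}/n$. The claim follows for small $\theta$.

Let $X_n$ be the random walk with step law $A$. Stopping it at the level $3$ and using the inequalities of Lévy and Chebyshev, we get

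$$\mathbb P(X_n\ge5)\le2n\theta\,\mathbb P(X_n\ge3)\le2n^2\theta A_n(3).$$

It remains to note that $A_{2n}(11)\le\mathbb P(X_{2n}\ge10)\le2\mathbb P(X_n\ge5)$. $\square$

We now consider the kernel

$$\kappa_s(R)=\Gamma[\operatorname{sinc}(Rx)\,a_+^s]=\frac{\alpha_s(12-R)-\alpha_s(12+R)}{2R}.$$

**Lemma 6.** *For each $k$ there is $s_k$ such that, for $s_k\le s\le1/(2\gamma)$ and $\theta$ small,*

$$\kappa_s(R)\ge-Ch^k(1+R^2)^{-2},\qquad\int_{\mathbf z\in\mathbb R^3,\ \|\mathbf z\|\le24}\kappa_s(\|\mathbf z\|)\,d\mathbf z\ge1.$$

**Proof.** Write $s=u+n$ with $u_k'\le u<u_k'+1$ and $n\ge16u^2$. For $y\ge2$, formulas (5.1) and (2.4) give $-y\alpha_s'(y)=\int\alpha_u(y-z)\psi(z)\,dz$, where

$$\psi=\frac snZ_n-\frac unA_n-\frac{4u}n\Big(\frac zy-\frac ns\Big)A_n\ \ge\ Z_n+\frac un\Big(2-\frac{4z}y\Big)A_n.$$

This is clearly non-negative for $z\le y/2$, and it is so for $z\ge y/2$ by Lemma 5. Since $\psi$ is supported in $[-n,n]$ and $\|\psi\|_1\le C$, Lemma 4 gives

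$$\alpha_s'(y)\le Ch^ky^{-5},\qquad y\ge2.\tag{5.4}$$

Integrating (5.4) proves the first assertion when $|12-R|\ge2$.

For $|y|\le2$, Lemma 4 and $\alpha_s=\alpha_u*A_n$ give

$$\alpha_s(y)\ge\tfrac12A_n(3)-Ch^k.$$

Likewise, Lemma 4, (5.4) and $\alpha_{2n}=\alpha_s*\alpha_{n-u}$ give

$$\alpha_{2n}(11)\ge\tfrac12\alpha_s(12)-Ch^k.$$

Where $a(x)<0$, we have $|x|>1$ and $|a|\le|b|\le h/|x|$, because $\varphi>0$. Hence $|\alpha_{2n}-A_{2n}|\le Ch^k$. By Lemma 5,

$$\alpha_s(12)\le8n^2\theta A_n(3)+Ch^k\le\alpha_s(y)+Ch^k,\qquad|y|\le2.$$

Together with (5.4), this covers the case $|12-R|<2$.

The integral in the statement equals $2\pi\int_{-24}^{24}R\,\alpha_s(12-R)\,dR$. It exceeds $1$ for small $\theta$ by Lemma 4. $\square$

When $\theta$ is not small, the values of $\varphi^t$ near the origin dominate $\Gamma[\varphi^t]$.

**Lemma 7.** *Given $\gamma$ and $\theta_0>0$, there is $t_0$ such that $\Gamma[\varphi^t]>0$ whenever $\theta\ge\theta_0$ and $t\ge t_0$.*

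**Proof.** Here constants may depend on $\theta_0$. Put $m(R)=(1+R^2/432)^{-1/2}$. The inequality $|\operatorname{sinc}y|\le(1+y^2/3)^{-1/2}$ shows that $|\operatorname{sinc}(Rx)|\le m(R)$ for $x\ge1/12$.

Let $w(x)=\gamma x_0^{-\gamma}x^{\gamma-1}$ on $]0,x_0]$, where $x_0\le1/12$. The average

$$\int w(x)\operatorname{sinc}(Rx)\,dx=\gamma(x_0R)^{-\gamma}\int_0^{x_0R}y^{\gamma-2}\sin y\,dy$$

is at least $1-x_0^2R^2$. It is also at least $c(1+R)^{-\gamma}$, with $c$ independent of $x_0$. We may therefore fix $x_0$ so that it is at least $m(R)+c\min(R^2,R^{-\gamma})$ for all $R$.

For $0<\eta<1$, put $M=\mu(]0,\eta])+\int_{R>\eta}m\,d\mu$. Then $M\le\eta^2+\int m\,d\mu$ and $M\le1+21\theta$. Fixing $\eta$ small, we obtain $\int w\varphi\ge(1+c)M$.

For the rest of this proof, renormalize so that $M=1$, and let $\varphi=a+b$ be the splitting at the radius $\eta$. Then

$$a(0)\le1,\qquad\int_{R>\eta}\frac{d\mu(R)}R\le C,\qquad|a|+|b|\le1\ \text{ for }x\ge1/12.$$

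Let $I=\int_0^{1/12}\varphi^tx^2\,dx$ and $J=\int_0^{1/12}(1+\varphi)^5\,dx$. The norm of $w(x)x^{-2/t}$ in $L^{t/(t-1)}$ tends to $1$ as $t\to\infty$. Hölder's inequality therefore gives, for large $t$,

$$I\ge(1+c)^t,\qquad J\le C(1+I^{5/t}).\tag{5.5}$$

Write $t=u+n$ with $2\le u<3$. Split $\varphi^n=f_0+f_1$, where $f_0=\sum_{j\le2}\binom njb^ja^{n-j}$. We have $|f_0|\le Ct^2(1+\varphi)^2$, and $|f_1|\le n^3|b|^3\le Ct^3x^{-3}$ for $x\ge1/12$. Thus

$$\Gamma[f_1\varphi^u]\ge cI-Ct^3J.$$

It remains to bound $\Gamma[f_0\varphi^u]$ from below. Let $2\le s\le4$. Testing against a triangle shows that $P_s$ gives mass at most $CJ$ to every interval of length $2$. By (5.2), it follows that $p_s\le CJ$ and $p_s'\le CJ$ on $[1,\infty[$. Hence $\Gamma[\operatorname{sinc}(Rx)\varphi^u]\ge-CJ$ for every $R$. Since $a^n\in\Phi_3$, we get $\Gamma[a^n\varphi^u]\ge-CJ$.

For $j=1,2$, the density $N$ with transform $a^{n-j}b^{j-1}\varphi^u$ satisfies $0\le N\le A^{*(n-j)}*p_{u+j-1}$. As $A^{*(n-j)}$ is unimodal with mass at most $1$, we have $N\le CJ$ on $[12,\infty[$. Therefore,

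$$\Gamma[a^{n-j}b^j\varphi^u]=\int_{R>\eta}\frac{N(12-R)-N(12+R)}{2R}\,d\mu(R)\ge-CJ.$$

Altogether, $\Gamma[\varphi^t]\ge cI-Ct^3J$, which is positive for large $t$ by (5.5). $\square$

This brings us to the second main result.

**Theorem 3.** *There is an absolute constant $T$ such that*

$$\varphi\in\mathcal I\cap\Phi_3,\quad t\ge T\quad\Rightarrow\quad\varphi^t\in\Phi_3.$$

**Proof.** Take $k=28$ and $\gamma=1/(2s_k+58)$. By Lemma 7, it suffices to prove that $\Gamma[\varphi^t]\ge0$ for all large $t$ when $\theta$ is below a bound independent of $t$. Write $t=s+r$, where $s_k+28\le s<s_k+29$ and $r\ge26$ is an integer. By (2.3),

$$\varphi^t=\sum_{j<28}\binom sjb^j\varphi^ra_+^{s-j}+\varphi^re.$$

The remainder satisfies $e\ge cb^{28}$ on $[0,1/12]$, since there $a+\vartheta b\ge(1-\vartheta)/2$. For $x\ge1/12$ it satisfies $0\le e\le C(h/x)^{28}$. Put

$$I_0=\int_0^\infty\varphi^{r-26}\frac{x^2\,dx}{(1+x)^4},\qquad I_1=\int_0^{1/12}b^{28}\varphi^rx^2\,dx.$$

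Then $\Gamma[\varphi^re]\ge cI_1-Ch^{28}I_0$.

Let $\mathbf Q$ and $\mathbf B$ be the positive isotropic measures on $\mathbb R^3$ with transforms $\varphi$ and $b$. The transform of $(1+\|\mathbf z\|^2)^{-2}$ is $\pi^2e^{-x}$, so Lemma 6 gives

$$\Gamma[b^j\varphi^ra_+^{s-j}]=\int\kappa_{s-j}\,d(\mathbf B^{*j}*\mathbf Q^{*r})\ge-Ch^{28}\int_0^\infty|b|^j\varphi^rx^2e^{-x}\,dx.\tag{5.6}$$

The last integral is at most $C(I_0+I_1)$. Indeed, $\varphi\le3$ where $|b|\le2$, and $x\le h/2$ where $|b|>2$.

The term $j=0$ also contains a positive contribution. By the definition of $h$, there is $R=2^i\ge1$ with $\mu(]R,2R])\ge ch\sqrt R$. The convolution of the uniform laws on two spheres of radii $R_1,R_2$ has density $(8\pi R_1R_2\|\mathbf z\|)^{-1}$ on $|R_1-R_2|<\|\mathbf z\|<R_1+R_2$. Hence $\mathbf B^{*2}$ has density at least $ch^2R^{-2}$ on $R<\|\mathbf z\|<2R$.

Taking the $13$th convolution power, we see that $\mathbf B^{*26}$ has density at least $ch^{26}$ on $\|\mathbf z\|\le25$. On $\|\mathbf z\|\le24$, the density of $\mathbf Q^{*r}\ge\mathbf B^{*26}*\mathbf Q^{*(r-26)}$ is therefore at least

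$$ch^{26}\int(1-\|\mathbf z\|)_+^2\,d\mathbf Q^{*(r-26)}\ge ch^{26}I_0.$$

Here we used that $(1-\|\mathbf z\|)_+^2$ has the transform

$$8\pi x^{-5}(2x+x\cos x-3\sin x)\ge c(1+x)^{-4}.$$

Apply the second assertion of Lemma 6 to this constant part of $\mathbf Q^{*r}$, and the first assertion to the rest. This improves (5.6) by $ch^{26}I_0$ when $j=0$. Summing, we obtain

$$\Gamma[\varphi^t]\ge(ch^{26}-Ch^{28})I_0+(c-Ch^{28})I_1.$$

The constants do not depend on $r$, and $h\le\theta$. The right-hand side is thus non-negative for small $\theta$. $\square$

**Corollary 1.** *If a symmetric Lévy process on $\mathbb R$ has a unimodal law at some time $s>0$, then its law is unimodal at every time $t\ge Ts$.*

**Proof.** Apply Theorem 3 to the characteristic function at time $s$. $\square$

## 6. Comparisons between the classes and some conclusions

The next result shows that the thresholds cannot be dispensed with and that $T_d$ must grow with the dimension. The examples are in the spirit of Kelker's [6]. For earlier examples in which unimodality changes with time, see [12].

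**Theorem 4.** *The following statements hold:*

(i) *for each non-integer $t\in\,]0,d-2[$ there is $\varphi\in\mathcal I\cap\Phi_\infty$ with $\varphi^t\notin\Phi_d$;*

(ii) *there is $\varphi\in\mathcal I\cap\Phi_\infty$ such that $\varphi^t\in\Phi_\infty$ only for integers $t$;*

(iii) *for each non-integer $t\in\,]0,4[$ there is $\varphi\in\mathcal I\cap\Phi_3$ with $\varphi^t\notin\Phi_3$.*

**Proof.** Let $g(x)=e^{-x^2}$ in (i) and (ii), and let $g=\operatorname{sinc}$ in (iii). For small $\varepsilon>0$, put

$$\varphi(x)=(1+\varepsilon g(x))\exp f(Kx),\qquad f(x)=\frac{e^{-x^2}}{1+x^2},\qquad K=c_0\varepsilon^{-2}.$$

Since $f\in\Phi_\infty$, the function $\varphi$ belongs to $\Phi_\infty$ or to $\Phi_3$, respectively. Its logarithm is the transform of

$$\sum_{j\ge1}\frac{(-1)^{j+1}\varepsilon^j}j\,g_j(y)+K^{-1}\mathcal F_1f(y/K),$$

where $g_j$ is the density with transform $g^j$. We have $g_j(y)\le e^{j-|y|}$ and $\mathcal F_1f(y)\ge ce^{-|y|}$. The displayed function is therefore non-negative for a small absolute constant $c_0$, and so $\varphi\in\mathcal I$.

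For fixed $t$, the function $\varphi^t-(1+\varepsilon g)^t$ has norm $O(\varepsilon^{2d})$ in $L^1(\mathbb R^d)$. Put $J=\lceil t\rceil+1$, so that $\binom tJ<0$.

In (i), the spectral density of $(1+\varepsilon g)^t$ at $\|\mathbf y\|^2=4J^2\log(1/\varepsilon)$ is

$$\sum_{j\ge1}\binom tj(4\pi j)^{-d/2}\varepsilon^{j+J^2/j}=\varepsilon^{2J}\Big(\binom tJ(4\pi J)^{-d/2}+o(1)\Big).$$

This negative term dominates as $\varepsilon\to0$, because $J<d$.

In (iii), the terms $j<J$ vanish at $\|\mathbf y\|=J-1/2$, and the leading term there is a negative multiple of $\varepsilon^J$. It dominates because $J<6$.

In (ii), the signed measure that represents $\varphi^t$ in the first formula of (2.1) has the negative atom $\binom tJ\varepsilon^J$ at $v=J$. $\square$

Neither hypothesis of the main theorems can be dropped. The function $e^{\cos x}$ lies in $\mathcal I$, but its positive powers are transforms of lattice measures, so none lies in $\Phi_3$. The function $1+e^{-x^2}$ lies in $\Phi_\infty$, but none of its non-integer powers lies in $\Phi_1$. Such a power has branch points but no singularity on the imaginary axis, whereas an analytic characteristic function that is not entire always has a singularity there ([9], Chapter 7).

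For modelling, the requirement that all powers be completely monotonic, used in [2], can be compared with the weaker hypotheses above. The former gives every positive power in every dimension. The latter ask for permissibility of the model itself and for a one-dimensional condition, and they give all powers beyond a universal threshold. By Pólya's criterion, the one-dimensional condition holds whenever $\varphi$ is positive, decreasing and log-convex on $[0,\infty[$.

Two questions remain open. First, the constants produced by our proofs are very large, and we do not know the optimal $T$ or whether $T_d$ grows linearly. Second, it is natural to expect that all large powers of a function in $\mathcal I\cap\Phi_d$ lie in $\Phi_d$, for every $d$. We have proved this for $d=3$, and in the other dimensions only under the stronger assumption $\varphi\in\Phi_\infty$.
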